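\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\MSTR}{{\sf MSTR2}}
\newcommand{\ASTR}{{\sf ASTR2}}
\DeclareMathOperator*{\average}{average}

\title{A universal OFFO trust-region algorithm for second-order optimality and its complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trust-region algorithm for nonconvex minimization is proposed which uses no
objective-function value, rejects no step and needs no information on the
smoothness of the problem. It is analyzed for any objective function that is
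bounded below and has a uniformly continuous Hessian, and it attains the
optimal first- and second-order complexity for all moduli of continuity at
once. For a H\"older continuous Hessian of unknown exponent $\beta$, the
gradient norms are summable with power $(2+\beta)/(1+\beta)$ and the
second-order measures with power $(2+\beta)/\beta$. The algorithm draws one
random number per iteration. This is shown to be unavoidable: every
deterministic method without function values violates dimension-free bounds of
this type for a residual set of exponents. A safeguarded variant, whose bounds
for Lipschitz Hessians hold for every realization, is also given. The analysis
is finally extended to convex constraints, optimality conditions of any order
and models of any degree.
\end{abstract}

\section{Introduction}

How much must a minimization algorithm know about the smoothness of a nonconvex
function if it is never allowed to see the function's values? Standard methods
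discover smoothness by comparing achieved and predicted decrease, a comparison
which is not available in Objective-Function-Free Optimization (OFFO). Gratton
and Toint \cite[Theorem~3.3]{GT} nevertheless proved that, if the gradient and
the Hessian are both Lipschitz continuous, their OFFO algorithm \ASTR\ satisfies
\begin{equation}\label{source}
\average_{j\in\{0,\ldots,k\}}\|g_j\|^2\le\frac{\kappa_{\sf ASTR2}}{k+1}
\quad\mbox{and}\quad
\average_{j\in\{0,\ldots,k\}}\widehat\phi_j^{\,3}\le\frac{\kappa_{\sf ASTR2}}{k+1}.
\end{equation}
Here $g_j$ is the gradient at the $j$-th iterate, $\widehat\phi_j$ is a
truncated second-order optimality measure, and the constant does not depend on
the dimension. In other words, the series $\sum\|g_j\|^2$ and
$\sum\widehat\phi_j^{\,3}$ are bounded.

Later work has improved on this in several ways. Gratton, Jerad and Toint
\cite{GJT} gave an OFFO regularization method which reaches a gradient norm
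below $\epsilon_1$ and curvature above $-\epsilon_2$ in
$\calO(\max[\epsilon_1^{-3/2},\epsilon_2^{-3}])$ iterations when the Hessian is
Lipschitz continuous and bounded below. Marumo and Takeda \cite{MT} obtained
$\calO(\epsilon_1^{-3/2})$ for Lipschitz Hessians with a regularization schedule
fixed in advance; their constants are optimal if the schedule is tuned with the
Lipschitz constant and the initial optimality gap. More is known for methods
that do evaluate the objective. These can adapt to an unknown H\"older exponent
\cite{GN,CGTuniv,HHL} and, in the Lipschitz case, attain optimal constants
without tuning \cite{HH,FMT}. For convex problems, adaptation to the exponent is
possible with a test on gradients alone \cite{DMN}. We know of no second-order
OFFO method for nonconvex problems with either of these two properties.

Our main result, Theorem~\ref{main}, is that \emph{a single OFFO algorithm has
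optimal bounds of the type \eqref{source} for every modulus of continuity of
the Hessian}. No Lipschitz continuity and no bound on the Hessian is assumed.
If the Hessian happens to be $\beta$-H\"older continuous, the powers $2$ and $3$
in \eqref{source} become $(2+\beta)/(1+\beta)$ and $(2+\beta)/\beta$. The
constant in the theorem is random, with an exponential tail and a mean which is
linear in the initial gap. We also prove that some randomness is necessary
(Theorem~\ref{nodet}), and that a safeguard recovers \eqref{source} for every
realization, with $\|g_j\|^{3/2}$ in place of $\|g_j\|^2$, as soon as the Hessian
is Lipschitz continuous (Theorem~\ref{sure}).

Two ingredients of the algorithm are borrowed. Evaluating the gradient at a
random point of the step, to estimate the change in the objective without bias,
is a device from nonsmooth optimization \cite{ZLJSJ,CMO}. Accepting every step
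while recording the largest model error seen so far is the principle of
auto-conditioned methods \cite{LLX,YI}; it is shown in \cite{GJT} that such a
rule can fail if it only uses gradients at the iterates. The additional idea
here is to keep one record \emph{for each dyadic radius}. No functional form is
then imposed on the modulus, and the total cost of learning all the records is
a geometric series.

Section~\ref{algo-s} introduces the \MSTR\ class and its basic properties.
Section~\ref{univ-s} analyzes its universal member and proves a matching lower
bound. Section~\ref{det-s} examines what can and cannot be guaranteed without
randomness. Constraints and higher derivatives are treated in
Section~\ref{high-s}, and Section~\ref{concl-s} concludes.

\section{The \MSTR\ class of minimization methods}\label{algo-s}

\subsection{Assumptions and optimality measures}

We wish to minimize $f:\R^n\to\R$ from a starting point $x_0$. All norms are
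Euclidean or induced by the Euclidean norm. By a \emph{modulus} we mean a
continuous, concave and nondecreasing function $\omega$ on $[0,\infty)$ which
vanishes at zero and only there. Note that $\omega(2r)\le2\omega(r)$. Our
assumptions are the following.
\begin{description}
\item[AS.1:] $f$ is of class $C^2$, with gradient $g(x)$ and Hessian $H(x)$.
\item[AS.2:] For some modulus $\omega$, $\|H(x)-H(y)\|\le\omega(\|x-y\|)$ for all
$x,y\in\R^n$.
\item[AS.3:] $\flow=\inf_xf(x)$ is finite.
\end{description}
AS.2 says no more than that $H$ is uniformly continuous, since a uniformly
continuous map on a convex set has a concave modulus of continuity. We write
\[
\Gamma=f(x_0)-\flow\quad\mbox{and}\quad\Omega(r)=r^2\omega(r).
\]

First-order optimality is measured by $\|g(x)\|$. For second-order optimality we
use
\begin{equation}\label{phi-def}
\eta(x)=\max\big[0,-\lambda_{\min}[H(x)]\big]
\quad\mbox{and}\quad
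\phi(x,r)=\max_{\|s\|\le r}-\Big(g(x)^Ts+\tfrac12s^TH(x)s\Big).
\end{equation}
The measure in \eqref{source} is $\widehat\phi_j=\min[\phi(x_j,1),\xi]$ for a
constant $\xi\ge1$. The following relations between these quantities are standard.

\begin{lemma}\label{TR}
Let $r>0$ and let $s$ attain the maximum defining $\phi(x,r)$. Then
\[
r\|g(x)+H(x)s\|\le2\phi(x,r)
\quad\mbox{and}\quad
\tfrac12r^2\eta(x)\le\phi(x,r)\le r\|g(x)\|+\tfrac12r^2\eta(x).
\]
\end{lemma}

\begin{proof}
We omit $x$. By \cite[Corollary~7.2.2]{CGTbook}, there is $\lambda\ge0$ with
$(H+\lambda I)s=-g$, $H+\lambda I\succeq0$ and $\lambda(r-\|s\|)=0$. Hence
$\|g+Hs\|=\lambda r$, $\eta\le\lambda$ and
$\phi=\frac12s^T(H+\lambda I)s+\frac12\lambda\|s\|^2\ge\frac12\lambda r^2$. This
gives the first two inequalities, and the last is clear from \eqref{phi-def}.
\end{proof}

\subsection{The \MSTR\ class}

Methods in the \MSTR\ (Multi-Scale Trust-Region) class choose their radius from
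a dyadic grid. For the $i$-th radius of the grid they store a number $w_{i,k}$,
the largest model error observed with that radius before iteration $k$. They
then use the largest radius for which the predicted decrease is at least twice
the stored error. We abbreviate $g_k=g(x_k)$, $H_k=H(x_k)$, $\eta_k=\eta(x_k)$
and $\phi_k(r)=\phi(x_k,r)$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 2.1: \MSTR}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$ and $R>0$. Set $\delta_i=2^{-i}R$ and
$w_{i,0}=0$ for all $i\ge0$, and $k=0$.
\item[Step 1: Derivatives.] Obtain $g_k$ and $H_k$. Stop if $\|g_k\|=\eta_k=0$.
\item[Step 2: Radius.] Choose $\sigma_k\ge0$. Let $i_k$ be the least $i\ge0$ such that
\begin{equation}\label{test}
\phi_k(\delta_i)\ge\max\big[2w_{i,k},\,\sigma_k\delta_i^3\big].
\end{equation}
Set $r_k=\delta_{i_k}$ and $d_k=\phi_k(r_k)$.
\item[Step 3: New iterate.] Let $s_k$ attain the maximum defining $\phi_k(r_k)$,
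and set $x_{k+1}=x_k+s_k$.
\item[Step 4: Probe.] Draw $t_k$ uniformly in $[0,1]$, independently of the past. With
\begin{equation}\label{z-def}
z_k(t)=r_k\|g(x_k+ts_k)-g_k-tH_ks_k\|,
\end{equation}
set
\begin{equation}\label{update}
w_{i_k,k+1}=\max\big[w_{i_k,k},\,z_k(t_k),\,z_k(1)\big]
\end{equation}
and $w_{i,k+1}=w_{i,k}$ for $i\ne i_k$. Replace $k$ by $k+1$ and go to Step~1.
\end{description}
}}
\end{center}

Some remarks will help in reading this description.
\begin{enumerate}
\item An iteration requires one Hessian and two gradients, at $x_k+t_ks_k$ and at
$x_{k+1}$. Neither $f$ nor $\omega$ is used. The parameter $R$ is arbitrary.
\item Step~2 is well defined. At most $k$ of the $w_{i,k}$ are nonzero, and
$\phi_k(r)/r^3\to\infty$ as $r\to0$ unless $\|g_k\|=\eta_k=0$. The step requires
$i_k+1$ trust-region subproblems with the same data, each of which is a scalar
problem once $H_k$ has been diagonalized.
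\item Members of the class differ by the choice of $\sigma_k$. We take $\sigma_k=0$
in Section~\ref{univ-s} and an Adagrad-like rule in Section~\ref{det-s}.
\item We assume that $\sigma_k$ and $s_k$ are selected by measurable rules, so that
they are functions of $t_0,\ldots,t_{k-1}$. We write $\E_k$ for integration over
$t_k$ with these earlier draws fixed.
\item If the algorithm stops at iteration $k$, we put $x_j=x_k$, $r_j=R$, $d_j=0$
and $w_{i,j}=w_{i,k}$ for all $j\ge k$. The estimates below are trivial for these
indices.
\end{enumerate}

The analysis revolves around the quantities
\begin{equation}\label{kappa-def}
u_k=w_{i_k,k+1}-w_{i_k,k}\ge0
\quad\mbox{and}\quad
\kappa=\sum_{k\ge0}\Big(\tfrac52d_k+u_k\Big)\in[0,\infty],
\end{equation}
with $u_k=0$ after termination. We first show that the records can only grow by
a bounded total amount, and that their expected growth pays for any failure of
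descent.

\begin{lemma}\label{descent}
Suppose that AS.1 and AS.2 hold. Then, for every realization, all $i,k\ge0$ and
all $t\in[0,1]$,
\begin{equation}\label{budget}
z_k(t)\le\Omega(r_k),\qquad w_{i,k}\le\Omega(\delta_i),\qquad
\sum_{j\ge0}u_j\le W:=\tfrac43\Omega(R),
\end{equation}
and
\begin{equation}\label{fdecr}
f(x_{k+1})-f(x_k)\le-\tfrac12d_k+\E_k[u_k].
\end{equation}
\end{lemma}

\begin{proof}
The vector
\[
e_k(t)=g(x_k+ts_k)-g_k-tH_ks_k=\int_0^t\big(H(x_k+\tau s_k)-H_k\big)s_k\,d\tau
\]
has norm at most $r_k\omega(r_k)$. This is the first bound in \eqref{budget}, and
the second follows from \eqref{update} by induction. The increments $u_j$ with
$i_j=i$ telescope, so their sum is at most
$\Omega(\delta_i)\le4^{-i}\Omega(R)$. Summing over $i$ gives the third bound.

By \eqref{update} and \eqref{test}, whatever the value of $t_k$,
\begin{equation}\label{z-bound}
\max[z_k(t_k),z_k(1)]\le w_{i_k,k}+u_k\le\tfrac12d_k+u_k.
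\end{equation}
Since $s_k$ and $d_k$ do not depend on $t_k$, we conclude that
\[
f(x_{k+1})-f(x_k)=-d_k+\int_0^1e_k(t)^Ts_k\,dt
\le-d_k+\E_k[z_k(t_k)]\le-\tfrac12d_k+\E_k[u_k].\qedhere
\]
\end{proof}

The next lemma relates the optimality measures to $\kappa$. It also shows that a
small radius is only chosen near an approximate second-order point.

\begin{lemma}\label{radius}
Suppose that AS.1 and AS.2 hold. Then, for every realization,
\begin{equation}\label{weighted}
\sum_{k\ge0}r_k\|g_{k+1}\|\le\kappa
\quad\mbox{and}\quad
\sum_{k\ge0}r_k^2\eta_k\le\kappa.
\end{equation}
Moreover, if $r_k<R$ and $\omega_k(r)=\omega(r)+\sigma_kr$, then
\begin{equation}\label{small}
\|g_{k+1}\|<33\,r_k\omega_k(r_k)
\quad\mbox{and}\quad
\eta_k<8\,\omega_k(r_k).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{TR} and the triangle inequality give
\begin{equation}\label{onestep}
r_k\|g_{k+1}\|\le2d_k+z_k(1)\quad\mbox{and}\quad r_k^2\eta_k\le2d_k.
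\end{equation}
With \eqref{z-bound} and \eqref{kappa-def}, this yields \eqref{weighted}. If
$r_k<R$, then \eqref{test} fails for the radius $2r_k$. Using \eqref{budget}, we obtain
\[
d_k\le\phi_k(2r_k)<\max\big[2\Omega(2r_k),\,8\sigma_kr_k^3\big]\le16\,r_k^2\omega_k(r_k).
\]
The first part of \eqref{small} now follows from \eqref{onestep} and
$z_k(1)\le\Omega(r_k)$. The second follows from $2r_k^2\eta_k\le\phi_k(2r_k)$, which
is Lemma~\ref{TR} for the radius $2r_k$.
\end{proof}

\section{A universal algorithm for second-order optimality}\label{univ-s}

It remains to bound $\kappa$. This is the only point of the analysis where
probability is used.

\begin{lemma}\label{kappa-lem}
Suppose that AS.1--AS.3 hold. Then, for any member of the \MSTR\ class and all
$\theta\ge0$,
\begin{equation}\label{kappa-bound}
\E[\kappa]\le5\Gamma+8\Omega(R)
\quad\mbox{and}\quad
\PP\big[\kappa>5\Gamma+15(1+\theta)\Omega(R)\big]\le e^{-\theta}.
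\end{equation}
\end{lemma}

\begin{proof}
Let $A=\sum_{k\ge0}\E_k[u_k]$. Summing \eqref{fdecr} and using AS.3 gives
$\sum_kd_k\le2(\Gamma+A)$, so that
\begin{equation}\label{kA}
\kappa\le5\Gamma+5A+W.
\end{equation}
By \eqref{budget}, $\E[A]=\E[\sum_ku_k]\le W$, which proves the first claim.

For the second, note that $u_k/W\in[0,1]$ and that $e^{-v}\le1-v/2$ on $[0,1]$. Thus
\[
\E_k\big[e^{-u_k/W}\big]\le1-\frac{\E_k[u_k]}{2W}\le e^{-\E_k[u_k]/(2W)}.
\]
By induction on $K$, the variable
$\exp\sum_{k<K}\big(\E_k[u_k]/(2W)-u_k/W\big)$ has mean at most one. As
$\sum_ku_k\le W$, monotone convergence gives $\E[e^{A/(2W)}]\le e$. By Markov's
inequality, $A\le2W(1+\theta)$ with probability at least $1-e^{-\theta}$. In that
case \eqref{kA} gives $\kappa\le5\Gamma+11(1+\theta)W$, and $11W\le15\Omega(R)$.
\end{proof}

Our main result is expressed with two nondecreasing functions of $t\ge0$,
\begin{equation}\label{rho-def}
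\rho_1(t)=\max\{r\in[0,R]\mid33\,r\omega(r)\le t\},
\qquad
\rho_2(t)=\max\{r\in[0,R]\mid8\,\omega(r)\le t\}.
\end{equation}
They are positive for $t>0$. Up to constants, they are the radii that an
algorithm knowing $\omega$ would use against a gradient, or a negative
curvature, of size $t$.

\begin{theorem}\label{main}
Suppose that AS.1 and AS.3 hold and that \MSTR\ is run with $\sigma_k=0$ for all
$k$. Then, for every modulus $\omega$ for which AS.2 holds,
\begin{equation}\label{main-sums}
\sum_{k\ge1}\|g_k\|\,\rho_1(\|g_k\|)\le\kappa
\quad\mbox{and}\quad
\sum_{k\ge0}\eta_k\,\rho_2(\eta_k)^2\le\kappa,
\end{equation}
where $\kappa$ satisfies \eqref{kappa-bound}. In particular, for all $r\in(0,R]$,
\begin{equation}\label{counts}
\#\{k\ge1\mid\|g_k\|\ge33\,r\omega(r)\}\le\frac{\kappa}{33\,\Omega(r)},
\qquad
\#\{k\ge0\mid\eta_k\ge8\,\omega(r)\}\le\frac{\kappa}{8\,\Omega(r)},
\end{equation}
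and $\|g_k\|$, $\eta_k$ and $\phi_k(1)$ converge to zero almost surely.
\end{theorem}

\begin{proof}
We claim that $r_k\ge\rho_1(\|g_{k+1}\|)$ and $r_k\ge\rho_2(\eta_k)$. This is clear
if $r_k=R$. If $r_k<R$, then \eqref{small} holds with $\omega_k=\omega$, and the
monotonicity of $\omega$ shows that no $r\ge r_k$ belongs to the sets defining
$\rho_1(\|g_{k+1}\|)$ and $\rho_2(\eta_k)$. Inserting the claim in
\eqref{weighted} gives \eqref{main-sums}.

If $\|g_k\|\ge33\,r\omega(r)$, then $\rho_1(\|g_k\|)\ge r$ and the $k$-th term of the
first series is at least $33\,\Omega(r)$. The second series is treated in the same
way, which proves \eqref{counts}. Convergence follows from \eqref{counts} and
Lemma~\ref{TR}, since $\kappa$ is almost surely finite and $\omega(r)\to0$ as $r\to0$.
\end{proof}

\begin{corollary}\label{holder}
In the setting of Theorem~\ref{main}, let $\omega(r)=Lr^\beta$ with $\beta\in(0,1]$,
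and put $\gamma_1=(2+\beta)/(1+\beta)$ and $\gamma_2=(2+\beta)/\beta$. Then
\begin{align}
\sum_{k\ge1}\|g_k\|^{\gamma_1}&\le\kappa_1:=(33L)^{1/(1+\beta)}\kappa+(\kappa/R)^{\gamma_1},\label{H1}\\
\sum_{k\ge0}\eta_k^{\gamma_2}&\le\kappa_2:=(8L)^{2/\beta}\kappa+(\kappa/R^2)^{\gamma_2}.\label{H2}
\end{align}
Consequently, for all $k\ge1$,
\begin{equation}\label{averages}
\average_{j\in\{1,\ldots,k\}}\|g_j\|^{\gamma_1}\le\frac{\kappa_1}{k}
\quad\mbox{and}\quad
\average_{j\in\{1,\ldots,k\}}\phi_j(1)^{\gamma_2}
\le\frac{\big(\kappa_1^{1/\gamma_1}+\kappa_2^{1/\gamma_2}\big)^{\gamma_2}}{k}.
\end{equation}
\end{corollary}

\begin{proof}
Here $\rho_1(t)=\min[R,(t/(33L))^{1/(1+\beta)}]$. By \eqref{main-sums}, the indices
with $\|g_k\|\le33LR^{1+\beta}$ contribute at most $(33L)^{1/(1+\beta)}\kappa$ to the
series in \eqref{H1}. Over the other indices $\sum\|g_k\|\le\kappa/R$, and so
$\sum\|g_k\|^{\gamma_1}\le(\kappa/R)^{\gamma_1}$. The proof of \eqref{H2} is the same,
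with $\rho_2(t)=\min[R,(t/(8L))^{1/\beta}]$. Finally,
$\phi_j(1)\le\|g_j\|+\eta_j$ by Lemma~\ref{TR}. The last bound then follows from
Minkowski's inequality, because the $\ell^{\gamma_2}$ norm is at most the
$\ell^{\gamma_1}$ norm.
\end{proof}

\noindent Comments:
\begin{enumerate}
\item For $\beta=1$, the series $\sum\|g_k\|^{3/2}$ and $\sum\phi_k(1)^3$ are
bounded. This implies both parts of \eqref{source}, with a dimension-free random
constant all of whose moments are finite. The gradient need not be Lipschitz
continuous, nor the Hessian bounded below. For general $\beta$, the least
gradient norm and the least second-order measure among the first $k$ iterates
are $\calO(k^{-(1+\beta)/(2+\beta)})$ and $\calO(k^{-\beta/(2+\beta)})$.

\item The bounds \eqref{counts} count \emph{all} iterates that violate a
tolerance, and not only those preceding the first acceptable one. For a H\"older
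Hessian, $\epsilon_1\le33LR^{1+\beta}$ and $\epsilon_2\le8LR^\beta$, the expected
number of $k\ge1$ with $\|g_k\|>\epsilon_1$ or $\eta_k>\epsilon_2$ is at most
\[
\big(5\Gamma+8LR^{2+\beta}\big)
\Big[(33L)^{\frac1{1+\beta}}\,\epsilon_1^{-\frac{2+\beta}{1+\beta}}
+(8L)^{\frac2\beta}\,\epsilon_2^{-\frac{2+\beta}{\beta}}\Big].
\]

\item If the tolerances are known beforehand, $\Omega(R)$ can be removed from the
leading term. Take $\beta=1$ and any $L_0\in(0,L]$. Let
$R=\min[(\epsilon_1/(33L_0))^{1/2},\epsilon_2/(8L_0)]$, and define $r$ by the same
formula with $L$ in place of $L_0$. Then $r\le R\le(L/L_0)r$, and \eqref{counts}
bounds the number of iterates just considered by $\kappa/(6Lr^3)$. Its mean is at most
\[
\Gamma\max\big[190\sqrt L\,\epsilon_1^{-3/2},\;512L^2\epsilon_2^{-3}\big]+\tfrac43(L/L_0)^3.
\]
Up to a numerical factor, the leading term is that obtained with function values
in \cite{FMT}. The additive term is only logarithmic in that reference.

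\item Newton's step $s^N\neq0$ is taken near a nondegenerate minimizer. Indeed,
suppose that $H_k\succeq\lambda I$, $\|s^N\|\le R$ and $16\,\omega(2\|s^N\|)\le\lambda$.
The radius $\delta_i\in[\|s^N\|,2\|s^N\|)$ then satisfies
$\phi_k(\delta_i)\ge\lambda\delta_i^2/8\ge2\Omega(\delta_i)$, so that
$r_k\ge\|s^N\|$ and $s_k=s^N$.
\end{enumerate}

We now show that \eqref{counts} cannot be improved for any modulus, even with
function values. The proof adapts the randomly rotated chains of
\cite{WS,CDHS} and the negative-curvature chain of \cite{ACDFSS}. Our only
addition is the scaling to a general modulus, but we give the whole argument so
as to cover both measures and randomized algorithms.

\begin{theorem}\label{sharp}
There is a numerical constant $c>0$ with the following property. Let $\omega$ be a
modulus, $r,M>0$, $T\ge1$ an integer and $\ell\in\{1,2\}$. Consider any algorithm,
possibly randomized, which receives $f$, $g$ and $H$ at the points it selects.
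Then there exist $n$ and $f:\R^n\to\R$ satisfying AS.1--AS.3 with modulus $\omega$
and $f(0)-\flow\le T\,\Omega(r)$ such that, with probability at least $\frac12$,
each of the first $T$ selected points $y$ satisfies
\[
\begin{array}{ll}
\|g(y)\|\ge c\,r\omega(r)&\mbox{if }\ell=1,\\[0.5ex]
\eta(y)\ge c\,\omega(r)\ \mbox{ or }\ \|g(y)\|\ge M\quad&\mbox{if }\ell=2.
\end{array}
\]
\end{theorem}

\begin{proof}
Let $\psi$ be the distribution function of a smooth, symmetric and unimodal
density supported on $[\frac14,1]$. Then $\psi''\ge0$ wherever $\psi<\frac12$. Define
\[
\begin{array}{lll}
a(v)=\psi(v),&b(v)=\frac\pi2+\arctan v\quad&\mbox{if }\ell=1,\\[0.5ex]
a(v)=\psi(|v|),\quad&b(v)=1-\cos v&\mbox{if }\ell=2.
\end{array}
\]
Given orthonormal vectors $q_1,\ldots,q_T\in\R^n$ and $B\ge T$, write $v_0=1$ and
$v_i=q_i^Tx$, and set
\[
F_k(x)=\frac{\|x\|^2}{16}-\Big(1-\psi\Big(\frac{\|x\|}{4B}\Big)\Big)
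\sum_{i=1}^ka(v_{i-1})b(v_i)\qquad(1\le k\le T).
\]
The sum takes values in $[0,\pi T]$. Each $v_i$ occurs in at most two of its terms,
so its gradient is $\calO(\sqrt T)$ and its second and third derivatives are
$\calO(1)$ in norm. The cut-off factor equals one for $\|x\|\le B$ and zero for
$\|x\|\ge4B$, and its $j$-th derivative is $\calO(B^{-j})$ for $j\le3$. By Leibniz's
rule, there is a numerical constant $C\ge2$ such that, for all $x$,
\[
\|\nabla^2F_T(x)\|\le C,\qquad\|\nabla^3F_T(x)\|\le C,\qquad
\|\nabla F_T(x)\|\ge\tfrac18\|x\|-C\sqrt T.
\]
Let $f(x)=\Omega(r)F_T(x/r)/(2C)$. Since $F_T(0)\le0$ and $F_T\ge-\pi T$, we have
$f(0)-\flow\le T\,\Omega(r)$. By concavity and monotonicity of $\omega$,
\[
\|H(x)-H(y)\|\le\omega(r)\min\big[1,\|x-y\|/r\big]\le\omega(\|x-y\|).
\]
Take $c=1/(16C)$, and $B$ so large that
$B/8-C\sqrt T\ge\max[\frac18,2CM/(r\omega(r))]$. The required inequality then holds
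at $y=rx$ whenever $\|x\|\ge B$.

We next verify it when $\|x\|<B$ and $|v_T|<\frac14$. Let $i\le T$ be the largest
index with $a(v_{i-1})\ge\frac12$. It exists because $a(v_0)=1$, and it satisfies
$a(v_i)<\frac12$. The first two derivatives of $F_T$ along $q_i$ are
\[
\tfrac18v_i-a(v_{i-1})b'(v_i)-a'(v_i)b(v_{i+1})
\quad\mbox{and}\quad
\tfrac18-a(v_{i-1})b''(v_i)-a''(v_i)b(v_{i+1}),
\]
the last terms being absent if $i=T$. If $\ell=1$, then $v_i<1$ and the first
expression is at most $v_i/8-1/(2+2v_i^2)\le-\frac18$. If $\ell=2$, then $|v_i|<1$
and $a''(v_i)\ge0$, so the second is at most $\frac18-\frac12\cos1<-\frac18$. After
scaling, these are the required inequalities.

Finally, draw $(q_1,\ldots,q_T)$ uniformly among orthonormal frames. Consider the
fictitious run in which the $k$-th query, $y_k=r\xi_k$ say, is answered using $F_k$
instead of $F_T$. In that run $\xi_k$ depends only on $q_1,\ldots,q_{k-1}$ and on the
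algorithm's random seed. Given these, each $q_i$ with $i\ge k$ is uniform on the
unit sphere of a subspace of dimension $n-k+1$, so the conditional mean of
$(q_i^T\xi_k)^2$ is at most $\|\xi_k\|^2/(n-T)$. By Markov's inequality, the event
\[
\|\xi_k\|>4B\ \mbox{ or }\ |q_i^T\xi_k|<\tfrac14\qquad\mbox{for all }1\le k\le i\le T
\]
has probability at least $1-256B^2T^2/(n-T)$, which exceeds $\frac12$ for large $n$.
On this event $F_k=F_T$ near $\xi_k$ for every $k$, so the fictitious run is the
true one. Moreover, each $\xi_k$ falls under one of the two cases treated above.
Averaging over the frame shows that some fixed frame has the stated property.
\end{proof}

With $T=\lfloor\Gamma/\Omega(r)\rfloor$, this matches \eqref{counts} and
\eqref{kappa-bound} for all $r\le R$ whenever $\Omega(R)\le\Gamma$. The match is
up to numerical factors in the tolerance and in the number of evaluations, and
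these factors do not depend on $\omega$.

\section{An Adagrad-like subclass and the limits of determinism}\label{det-s}

The bounds \eqref{source} are deterministic, whereas \eqref{kappa-bound} is not.
For Lipschitz Hessians this difference disappears if, in the spirit of
\cite{DHS,GT,GJT}, we choose
\begin{equation}\label{sigma}
\sigma_k=\varsigma(1+P_k)^\mu,\quad\mbox{where}\quad P_k=\sum_{j<k}d_j
\end{equation}
and $\varsigma,\mu>0$ are arbitrary.

\begin{theorem}\label{sure}
Suppose that AS.1--AS.3 hold and that \MSTR\ is run with \eqref{sigma}. Let
$\bar\sigma=\varsigma(1+\kappa)^\mu$. Then \eqref{kappa-bound} holds. Whenever
$\kappa$ is finite, \eqref{main-sums} holds with $\omega(r)+\bar\sigma r$ in place of
$\omega(r)$ in \eqref{rho-def}, and, if $\omega(r)=Lr^\beta$,
\eqref{H1}--\eqref{averages} hold with $L+\bar\sigma R^{1-\beta}$ in place of $L$.
If $\omega(r)=Lr$, then, for every sequence $\{t_k\}$ in $[0,1]$,
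\begin{equation}\label{kappa-sure}
\kappa\le3\Gamma+2LR^3+(L/\varsigma)^{1+1/\mu}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{kappa-lem} covers the whole class. Since $P_k\le\kappa$, we have
$\omega_k(r)\le\omega(r)+\bar\sigma r$ in \eqref{small}. Also $r\le R^{1-\beta}r^\beta$
on $[0,R]$. The proofs of Theorem~\ref{main} and Corollary~\ref{holder} therefore
apply with the stated replacements.

Now let $\omega(r)=Lr$, so that $f(x_{k+1})-f(x_k)\le-d_k+Lr_k^3/6$. Consider
iterations $0,\ldots,K-1$, all performed before termination. By \eqref{test},
$r_k^3\le d_k/\sigma_k$. Put $\bar P=(L/\varsigma)^{1/\mu}$ and let $m$ be the
largest index less than $K$ with $P_m<\bar P$. Then
\[
\sum_{k<m}r_k^3\le\frac{P_m}{\varsigma}\le\frac{\bar P}{\varsigma},\qquad
r_m\le R,\qquad Lr_k^3\le d_k\quad(m<k<K),
\]
the last inequality because $\sigma_k\ge L$ for these $k$. Summing the changes in
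$f$ gives
\[
P_K\le\Gamma+\tfrac16\big((L/\varsigma)^{1+1/\mu}+LR^3+P_K\big).
\]
Hence $\frac52P_K\le3\Gamma+\frac12(L/\varsigma)^{1+1/\mu}+\frac12LR^3$ for every such
$K$. Adding $\sum_ku_k\le\frac43LR^3$ proves \eqref{kappa-sure}.
\end{proof}

Thus one algorithm satisfies \eqref{source} on every run when the Hessian is
Lipschitz continuous, with the better power $3/2$ for the gradient, and retains
the optimal powers almost surely for all other H\"older exponents.

It is natural to ask whether a deterministic method could handle all exponents.
We show that none can. A \emph{deterministic OFFO algorithm} is any rule which, in
each dimension, generates points $y_1=0,y_2,\ldots$, each a function of the
gradients and Hessians at the preceding ones. An algorithm that stops is regarded
as repeating its last point. Let $\mathcal{C}_\beta$ be the set of functions, in any
dimension, satisfying AS.1--AS.3 with
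\[
\omega(r)=40\,r^\beta,\qquad f(0)-\flow\le2,\qquad\sup_x\|H(x)\|\le7.
\]
For a given algorithm, define
\[
\Sigma(\beta)=\sup_{f\in\mathcal{C}_\beta}\;\sum_{k\ge1}
\min\big[1,\|g(y_1)\|,\ldots,\|g(y_k)\|\big]^{\frac{2+\beta}{1+\beta}}.
\]
For \MSTR, with the probes counted among the $y_k$, Corollary~\ref{holder} shows
that the mean of this series is bounded on $\mathcal{C}_\beta$ for every $\beta\in(0,1]$.

We need a univariate building block. Answering all queries with one slope and
inserting bumps afterwards is the technique used in \cite{CBS} for lower bounds
under known smoothness; see also \cite{ZS} for H\"older classes. If $X\subset\R$ is
finite, call the interval between two consecutive points of $X$ a \emph{gap}, and
let $D_X(h)$ be the total length of the gaps shorter than $h$.

\begin{lemma}\label{block}
Let $X\subset\R$ contain $0$ and have at most $N$ points.
\begin{itemize}
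\item[(i)] For any $h_0>0$ and integer $m\ge1$, some $h\in\{2^{-l}h_0\mid0\le l<m\}$
satisfies $D_X(h)\le2Nh/m$.
\item[(ii)] For any $\epsilon\in(0,1]$ and $h>0$, there is $F\in C^2(\R)$ with
$F'=-\epsilon$ and $F''=0$ on $X$ and $F(0)-\inf F\le\epsilon(D_X(h)+h)$. For every
$\beta\in(0,1]$ such that $h\ge\epsilon^{1/(1+\beta)}$, this function satisfies
$|F''|\le7$ and $|F''(x)-F''(y)|\le40|x-y|^\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Sum $D_X(h)/h$ over the $m$ values of $h$. A gap of length $d$ contributes
$\sum_{h>d}d/h\le2$, so the total is at most $2N$.

(ii) Divide each gap of length at least $h$, and the two unbounded components of
$\R\setminus X$, into cells with lengths in $[h,2h)$. Set $F(0)=0$, $F'=-\epsilon$ on
the remaining gaps, and $F'(x+v)=-\epsilon\cos(2\pi v/\lambda)$ on each cell
$[x,x+\lambda]$. Then $F'=-\epsilon$ and $F''=0$ at all endpoints, so $F$ is $C^2$.
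The net change of $F$ over a cell is zero, and inside the cell $F$ stays within
$\epsilon h$ of its value at the endpoints. This bounds $F(0)-\inf F$.
Furthermore, $|F''|\le2\pi\epsilon/h$ and $F''$ has Lipschitz constant
$4\pi^2\epsilon/h^2$. Therefore
\[
|F''(x)-F''(y)|\le\frac{4\pi^2\epsilon}{h}\min\Big[1,\frac{|x-y|}{h}\Big]
\le\frac{4\pi^2\epsilon}{h^{1+\beta}}|x-y|^\beta.
\]
The last two claims follow from $h\ge\epsilon^{1/(1+\beta)}\ge\epsilon$.
\end{proof}

\begin{theorem}\label{nodet}
For every deterministic OFFO algorithm, $\Sigma(\beta)=\infty$ for all $\beta$ in a
dense $G_\delta$ subset of $(0,1)$.
\end{theorem}

\begin{proof}
We parametrize exponents by $\alpha=1/(1+\beta)\in(\frac12,1)$, so that the power in
$\Sigma$ is $1+\alpha$. Fix an integer $m\ge12$ and an interval
$I_0=[\alpha_0,\alpha_0+1/b_0]\subset(\frac12,1)$ with $b_0$ a positive integer. We
shall find a subinterval of positive length on which $\Sigma\ge m/24$. As $I_0$ is
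arbitrary, the set where $\Sigma\ge m/24$ then contains a dense open set, and the
theorem follows from Baire's theorem by intersecting over $m$. The subinterval is
determined one base-$m$ digit at a time, in response to the algorithm.

Let $n=m2^m$, $b_j=m^jb_0$ and $\epsilon_j=2^{-b_j}$. We construct
$f(x)=\sum_{j=1}^nF_j([x]_j)$, where $[x]_j$ is the $j$-th coordinate of $x$. As long
as $F_j$ has not been defined, queries are answered with $F_j'=-\epsilon_j$ and
$F_j''=0$. Afterwards, its true derivatives are returned.

Stage $j\ge1$ starts from $I_{j-1}=[\alpha_{j-1},\alpha_{j-1}+1/b_{j-1}]$. Put
$N_j=\lceil\epsilon_j^{-1-\alpha_{j-1}}\rceil$, with $N_0=0$. We have
$\epsilon_j^{-1}\le N_j\le\epsilon_j^{-2}$ and $\epsilon_j=\epsilon_{j-1}^m$, whence
\begin{equation}\label{Nj}
N_j\ge m\quad\mbox{and}\quad N_j\ge2N_{j-1}.
\end{equation}
Continue the run until $N_j$ queries have been answered in total, and let $X_j$ be
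the set of their $j$-th coordinates. By Lemma~\ref{block}(i), there is
$l\in\{0,\ldots,m-1\}$ such that $h_j=2^{-l}\epsilon_j^{\alpha_{j-1}}$ satisfies
$D_{X_j}(h_j)\le2N_jh_j/m$. Set $\alpha_j=\alpha_{j-1}+l/b_j$ and
$I_j=[\alpha_j,\alpha_j+1/b_j]\subset I_{j-1}$. Then $h_j=\epsilon_j^{\alpha_j}$ and
\begin{equation}\label{hj}
\tfrac12h_j\le\epsilon_j^\alpha\le h_j\quad\mbox{for all }\alpha\in I_j.
\end{equation}
Define $F_j$ by Lemma~\ref{block}(ii) with $X_j$, $\epsilon_j$ and $h_j$. It agrees
with all earlier answers. With $c_j=N_j\epsilon_jh_j$, we obtain from \eqref{Nj} that
\begin{equation}\label{cj}
2^{-m}\le c_j\le2\quad\mbox{and}\quad
F_j(0)-\inf F_j\le\epsilon_jh_j\Big(\frac{2N_j}m+1\Big)\le\frac{3c_j}m.
\end{equation}

Stop after the first stage $J$ for which $\sum_{j\le J}c_j\ge m/6$. By \eqref{cj},
$J\le n$ and $\sum_{j\le J}c_j\le m/6+2\le m/3$. Hence $F_1,\ldots,F_J$ contribute at
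most one to $f(0)-\flow$. For $j>J$, define $F_j$ by Lemma~\ref{block}(ii) with
$\epsilon_j$, $h=1$ and the $j$-th coordinates of the $N_J$ queries. These functions
contribute at most $N_J\sum_{j>J}\epsilon_j\le2\epsilon_J^{m-2}\le1$. Since the Hessian
of $f$ is diagonal, Lemma~\ref{block}(ii) and \eqref{hj} show that
$f\in\mathcal{C}_\beta$ whenever $\alpha\in I_J$.

The first $N_J$ points generated on $f$ are those of the construction. Thus
$\|g(y_k)\|\ge\epsilon_j$ for all $k\le N_j$ and $j\le J$. Using \eqref{Nj} and
\eqref{hj}, we conclude that, for $\alpha\in I_J$,
\[
\Sigma(\beta)\ge\sum_{j=1}^J(N_j-N_{j-1})\,\epsilon_j^{1+\alpha}
\ge\frac14\sum_{j=1}^Jc_j\ge\frac m{24}.\qedhere
\]
\end{proof}

Theorem~\ref{nodet} concerns bounds on series, that is, bounds of the averaged type
\eqref{source}. It does not rule out the weaker bounds on the best of the first $k$
iterates. Note also that the obstruction vanishes if function values are
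available. If $z_k(t_k)$ is replaced in \eqref{update} by $f(x_{k+1})-f(x_k)+d_k$,
which is at most $\Omega(r_k)$, then \eqref{fdecr} holds with $u_k$ in place of
$\E_k[u_k]$. Theorem~\ref{main} then holds with $\kappa\le5\Gamma+8\Omega(R)$. For
universal averaged bounds, \emph{either function values or random numbers suffice,
but one of the two is needed}.

\section{Convex constraints and higher derivatives}\label{high-s}

Lemmas~\ref{descent} and \ref{kappa-lem} make no real use of the model being
quadratic or the problem being unconstrained. Let $\mathcal{F}\subseteq\R^n$ be
closed and convex with $x_0\in\mathcal{F}$, and let $\mathcal{J}$ be a finite set of
positive integers, the degrees of the models to be used. We replace AS.1--AS.3 by
the following assumption.
\begin{description}
\item[AS.4:] $\flow=\inf_{\mathcal{F}}f$ is finite and, for each $j\in\mathcal{J}$, $f$ is
$C^j$ near $\mathcal{F}$ and $\nabla^jf$ has a modulus $\omega^{(j)}$ on $\mathcal{F}$.
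\end{description}
Let $T_j(x,s)$ be the Taylor polynomial of degree $j$ of $f$ at $x$, and let
$\Omega_j(r)=r^j\omega^{(j)}(r)$. For $x,x+s\in\mathcal{F}$, $\|s\|\le r$ and
$1\le\ell\le j$, Taylor's theorem gives
\begin{equation}\label{taylor}
r^\ell\,\|\nabla^\ell f(x+s)-\nabla_s^\ell T_j(x,s)\|\le\Omega_j(r).
\end{equation}
Following \cite{CGTstrong}, define
\[
\phi^{(j)}(x,r)=\max\{T_j(x,0)-T_j(x,s)\mid\|s\|\le r,\ x+s\in\mathcal{F}\}.
\]

The algorithm {\sf MSTR}$(\mathcal{J})$ keeps one family of records $w^{(j)}_{i,k}$,
initially zero, for each $j\in\mathcal{J}$, and has no stopping test. At iteration
$k$ it finds, for each $j$, the least $i$ with
$\phi^{(j)}(x_k,\delta_i)\ge2w^{(j)}_{i,k}$. Among the pairs $(j,i)$ so obtained, it
selects one, $(j_k,i_k)$, with the largest value of $\phi^{(j)}(x_k,\delta_i)$. We call
this value $d_k$ and put $r_k=\delta_{i_k}$. The algorithm then takes a step $s_k$
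attaining $d_k$, and updates the selected record as in \eqref{update} with
\[
z_k(t)=r_k\|g(x_k+ts_k)-\nabla_sT_{j_k}(x_k,ts_k)\|.
\]

Define $u_k$ as the increment of that record and $\kappa$ by \eqref{kappa-def}. All
evaluation points are feasible by convexity. From \eqref{taylor} we get
$w^{(j)}_{i,k}\le\Omega_j(\delta_i)$, and hence
$\sum_ku_k\le\frac43\sum_j\Omega_j(R)$. The inequalities \eqref{z-bound} and
$f(x_{k+1})-f(x_k)\le-d_k+\int_0^1z_k(t)\,dt$ still hold, and so does \eqref{fdecr}.
The proof of Lemma~\ref{kappa-lem} therefore shows that
\begin{equation}\label{kappa-gen}
\kappa\mbox{ satisfies \eqref{kappa-bound} with }\Omega(R)\mbox{ replaced by }
\sum_{j\in\mathcal{J}}\Omega_j(R).
\end{equation}

\begin{theorem}\label{anyorder}
Suppose that AS.4 holds with $\mathcal{J}=\{1,\ldots,q\}$ and that
{\sf MSTR}$(\mathcal{J})$ is run with $R\le1$. Given $\epsilon_1,\ldots,\epsilon_q>0$, let
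$\varrho_j$ be the largest $\delta_i$ with $2\,j!\,\omega^{(j)}(\delta_i)\le\epsilon_j$. Then
\begin{equation}\label{strong}
\phi^{(j)}(x_k,\varrho_j)\le\epsilon_j\frac{\varrho_j^j}{j!}\qquad(j=1,\ldots,q)
\end{equation}
for all but at most $\kappa\max_j[\,j!/(\epsilon_j\varrho_j^j)]$ indices $k$, where
$\kappa$ obeys \eqref{kappa-gen}.
\end{theorem}

\begin{proof}
If \eqref{strong} fails for some $j$, then
$\phi^{(j)}(x_k,\varrho_j)>2\Omega_j(\varrho_j)$. The radius found for degree $j$ is thus
at least $\varrho_j$, and
$d_k\ge\phi^{(j)}(x_k,\varrho_j)>\epsilon_j\varrho_j^j/j!$. The result follows from
$\sum_kd_k\le\kappa$.
\end{proof}

Condition \eqref{strong} defines a strong approximate minimizer of order $q$
\cite{CGTstrong}. For Lipschitz derivatives the expected count is
$\calO(\max_j\epsilon_j^{-(j+1)})$. With equal tolerances, this is the order
$\epsilon^{-(q+1)}$ known for methods using $q$ derivatives and function values
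\cite{CGTstrong,CGTtr}. The case $q=2$ gives
$\calO(\max[\epsilon_1^{-2},\epsilon_2^{-3}])$ under convex constraints, an extension
raised as a perspective in \cite{GT}. The case $q=3$ was raised in \cite{GJT}.

A model of degree $p\ge2$ can also be used to accelerate convergence to first- and
second-order points. Take $\mathcal{F}=\R^n$ and $\mathcal{J}=\{p\}$. At iteration $k$,
compute in addition $y_k=x_k+v_k$, where $v_k=0$ if $d_k=0$ and otherwise $v_k$ minimizes
\begin{equation}\label{polish}
T_p(x_k,v)+2d_k\|v\|^2/r_k^2\quad\mbox{subject to}\quad\|v\|\le r_k.
\end{equation}
Include in the maximum \eqref{update} the two numbers
\[
\zeta_{\ell,k}=r_k^\ell\|\nabla^\ell f(y_k)-\nabla_s^\ell T_p(x_k,v_k)\|\qquad(\ell=1,2).
\]

\begin{theorem}\label{anydegree}
Suppose that AS.4 holds with $\mathcal{F}=\R^n$ and $\mathcal{J}=\{p\}$, $p\ge2$. For the
method just described, put $\chi_{1,k}=\|g(y_k)\|$, $\chi_{2,k}=\eta(y_k)$ and
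\[
\rho^{(p)}_\ell(t)=\max\{r\in[0,R]\mid2^{p+5}r^{p-\ell}\omega^{(p)}(r)\le t\}.
\]
Then $\kappa$ obeys \eqref{kappa-gen} and
\[
\sum_{k\ge0}\chi_{\ell,k}\,\rho^{(p)}_\ell(\chi_{\ell,k})^\ell\le2\kappa\qquad(\ell=1,2).
\]
\end{theorem}

\begin{proof}
By \eqref{taylor}, $\zeta_{\ell,k}\le\Omega_p(r_k)$, so \eqref{kappa-gen} is unaffected.
If $d_k>0$, comparison with $v=0$ in \eqref{polish} gives $2\|v_k\|^2\le r_k^2$. If
$d_k=0$, then $v_k=0$ solves \eqref{polish}. In both cases $v_k$ is an interior
minimizer, and therefore
\[
\|\nabla_sT_p(x_k,v_k)\|\le4d_k/r_k\quad\mbox{and}\quad
\nabla_s^2T_p(x_k,v_k)\succeq-(4d_k/r_k^2)I.
\]
It follows that $r_k^\ell\chi_{\ell,k}\le4d_k+\zeta_{\ell,k}$. As in \eqref{z-bound},
$\zeta_{\ell,k}\le\frac12d_k+u_k$, whence $\sum_kr_k^\ell\chi_{\ell,k}\le2\kappa$. If
$r_k<R$, the radius $2r_k$ was refused, so $d_k<2\Omega_p(2r_k)\le2^{p+2}\Omega_p(r_k)$
and $r_k^\ell\chi_{\ell,k}<2^{p+5}\Omega_p(r_k)$. Thus
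$r_k\ge\rho^{(p)}_\ell(\chi_{\ell,k})$ for all $k$, which completes the proof.
\end{proof}

For a $\beta$-H\"older $p$-th derivative, the expected number of $k$ with
$\chi_{\ell,k}>\epsilon_\ell$ is then
$\calO\big(\epsilon_\ell^{-(p+\beta)/(p+\beta-\ell)}\big)$. The case $\beta=1$ gives the
orders of \cite{GJT} without their lower bound on the derivative tensors. On the other
hand, the methods of this section minimize their models globally, which \cite{GJT}
does not require. This costs no evaluation, but may be computationally hard when the
degree exceeds two or constraints are present.

\section{Conclusions}\label{concl-s}

The averaged bounds of \cite{GT} have been extended, by means of a different
algorithm, from functions with Lipschitz gradient and Hessian to all functions with a
uniformly continuous Hessian. The resulting complexity is optimal for every modulus of
continuity, although the algorithm knows neither the modulus nor any value of the
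objective. In terms of evaluations, the cost is one more gradient per iteration, taken
at a random point of the step. The randomness cannot be dispensed with, even within
the H\"older scale.

Two questions are left open. The first is whether the term $\Omega(R)$ in
\eqref{kappa-bound} can be traded for a merely logarithmic overhead, as is possible
with function values for Lipschitz Hessians. The second is whether the records can be
made to forget old errors without losing the guarantees. This is likely to matter in
practice, where smoothness varies from one region to another; we have not tested the
method numerically.

\end{document}
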